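# An Explicit Protection Threshold for Parallel Server Systems with Reliability Failures at Small Discount Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs are routed to the shortest of $n$ identical exponential queues. Random faults divert some of them, and the operator can pay to suppress the faults. Xie, Wang and Jin (2023) state that the discount-optimal protecting policy has a monotone threshold, but do not locate it. We locate it to second order for every $n\ge2$, every load $\rho<1$ and every fault distribution with full support. The result is asymptotic in the discount rate $\gamma\to0$. It covers states whose queue lengths are of order $1/\gamma$ and whose shortest and longest queues are each separated from the others on that scale. Let $w$ be the mean queue length divided by $1-\rho$. Outside a band of width $O(\sqrt w\log\log w)$, protection is optimal exactly when the longest queue exceeds $w-\sqrt{vw\log w}$, where $v=1+(3\rho-1)/(n(1-\rho)^2)$. This threshold does not depend on the fault probability, the fault distribution or the protection cost. It follows that the previously stated monotonicity is false for $n\ge3$, $\rho<1-1/n$ and small $\gamma$: lengthening an intermediate queue can switch protection off.

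## 1 Introduction

Shortest-queue routing keeps parallel servers busy in transportation, production and computing systems, provided that the routing instructions are carried out. When an instruction is lost, a job may join a long queue while another server runs out of work. Safeguards against such faults have a running cost, so the operator must decide when to use them.

Xie, Wang and Jin (2023) formulated this decision as a discounted Markov decision process. Their main structural result, Theorem 2 of their paper, asserts that an optimal policy is given by threshold functions. It also asserts that protection is nonincreasing in the shortest queue and nondecreasing in every other queue. The threshold functions are left implicit and are computed numerically for two servers. This leaves two questions:

1. *Where is the threshold, and which parameters determine it?*
2. *Which measure of imbalance should trigger protection when there are more than two servers?*

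We answer both for small discount rates and faults that can reach every server. We consider states of order $1/\gamma$ in which the shortest and longest queues are well separated from the others.

Two bodies of work bear on these questions. The first concerns the structure of optimal policies. Hajek (1984) established monotone switching curves for two stations, and Down and Lewis (2006) studied load balancing with transfer costs. Extensions beyond two servers are delicate; see Wang et al. (2026) for a recent three-server result in a model with a common queue. For unreliable routing, Moyal and Perry (2019) study stability, and Zhan and Jin (2025) learn approximate equilibria of the attacker–defender version of the present model. To our knowledge, no formula for the protection threshold was available, even for two servers.

The second concerns fluid approximations with safety stocks (Maglaras, 2000; Meyn, 2005), including the square-root switching curves of Verloop (2009). These methods produce policies whose *cost* is asymptotically optimal. That does not identify the optimal *action* here. The value function is of order $\gamma^{-2}$, while the action depends on comparing a difference of neighboring values with a constant.

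We bridge these scales with two couplings. One adapts the reflection coupling of Lindvall and Rogers (1986), which Cranston (1991) used for gradient estimates. The other is an interchange argument that postpones one act of protection. The resulting $\sqrt{w\log w}$ term is analogous to the exercise boundary of an American put near expiry (Barles et al., 1995).

**Our contributions**, in the regime just described, are as follows.

- **Threshold:** We determine the optimal action outside a narrow band around an explicit surface, with a sharp second-order constant (Theorem 1).
- **Structure:** For $n\ge3$ and $\rho<1-1/n$, we show that no optimal policy has the monotonicity stated by Xie et al. (Theorem 2).
- **Design:** To first order, the operator should protect when the ratio of the longest queue to the mean queue exceeds $1/(1-\rho)$. This rule needs no estimate of the fault statistics.

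Section 2 gives the model. Section 3 states and proves the theorems, using three estimates proved in the appendices. Section 4 lists what remains open.

## 2 Parallel servers and failure model

### 2.1 Parallel server system

There are $n\ge2$ servers, each with its own queue and exponential service rate $\mu$. Jobs arrive in a Poisson stream of rate $\lambda>0$, and $\rho=\lambda/(n\mu)<1$. The state at time $t$ is $X_t=(X_1(t),\dots,X_n(t))\in\mathbb Z_{\ge0}^n$. We write $|x|=\sum_ix_i$, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector.

A correctly routed job joins a shortest queue. Ties are broken by a priority order of the servers, drawn independently for each job from a fixed distribution.

### 2.2 Reliability failures

Each arrival suffers a fault with probability $a\in(0,1]$. If protection is active, the job still joins a shortest queue. Otherwise the fault is *unprotected*, and the job joins queue $i$ with probability $p_i$. We assume $p_i>0$ for all $i$.

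The operator chooses a protecting probability $b_t\in[0,1]$ on the basis of the past, and protection costs $c>0$ per unit time. The optimal cost is

$$J(x)=\inf_b\ \mathbb E_x\int_0^\infty e^{-\gamma t}\big(|X_t|+cb_t\big)\,dt.\tag{1}$$

An optimal deterministic stationary policy exists (Xie et al., 2023, Section 3.2), and we fix one. For a state with a unique shortest queue $m$, put

$$\Delta(x)=\sum_ip_iJ(x+e_i)-J(x+e_m),\qquad \theta=\frac c{a\lambda}.\tag{2}$$

The action enters the HJB equation through $cb+(1-b)a\lambda\Delta(x)$. Hence protecting is the unique optimal action if $\Delta(x)>\theta$, and not protecting is the unique optimal action if $\Delta(x)<\theta$.

Let $J_0$ be the discounted holding cost of fault-free shortest-queue routing. We use the following classical result (Winston, 1977; Hordijk and Koole, 1990).

**Optimality of shortest-queue routing.** $J_0$ is the least discounted holding cost over all nonanticipating routing rules, and

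$$J_0(y+e_i)\le J_0(y+e_j)\quad\text{whenever }y_i\le y_j.\tag{3}$$

Write $N=1/\gamma$ and $\Gamma=J-J_0$. Then

$$0\le J(y+e_i)-J(y)\le N,\qquad 0\le\Gamma\le cN.\tag{4}$$

For the first bound, which also holds for $J_0$, run two systems with the same events and actions. They stay ordered and differ by at most one job. The second follows from the optimality of $J_0$ and the option of always protecting.

## 3 Protection against reliability failures

We first specify the states under study.

**Definition 1 (Regular state).** Let $\delta\in(0,1)$. A state $x$ is *$\delta$-regular* if $\delta N\le x_i\le N/\delta$ for all $i$, and its shortest and longest queues each differ from every other queue by at least $\delta N$.

For large $N$, these states make up all but an $O(\delta^2)$ fraction of the box $[0,N/\delta]^n$. Define the threshold function

$$f(x)=x_{\max}-w+\sqrt{v\,w\log w},\qquad w=\frac{|x|}{n(1-\rho)},\qquad v=1+\frac{3\rho-1}{n(1-\rho)^2}.\tag{5}$$

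**Theorem 1 (Optimal protection threshold).** *Fix $n,\lambda,\mu,a,p,c$ as in Section 2, and fix $\delta\in(0,1)$. There are $C_*,\gamma_0>0$ such that, for all $\gamma<\gamma_0$ and every $\delta$-regular state $x$:*

*(i) if $f(x)\ge C_*\sqrt{N/\log N}\,\log\log N$, protecting is the unique optimal action at $x$;*

*(ii) if $f(x)\le-C_*\sqrt N\log\log N$, not protecting is the unique optimal action at $x$.*

The square-root term in (5) has order $\sqrt{N\log N}$. This exceeds the width of the undecided band, so the constant $v$ is sharp. If $\rho\ge1-1/n$, then $w\ge|x|$, and case (ii) applies to every regular state.

Informally, $w$ is the number of jobs that one server completes while the fully pooled system drains. If the longest queue exceeds $w$, other servers will idle while it still has work. If it is well below $w$, protection can wait, and discounting favors waiting. The square-root term is the safety margin between these cases.

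**Theorem 2 (Failure of coordinatewise monotonicity).** *Let $n\ge3$ and $\rho<1-1/n$, with any $a,p,c$ as in Section 2. There is $\kappa>0$ such that the following holds for all sufficiently small $\gamma$. Every stationary policy whose protecting probability is nondecreasing in each non-shortest queue uses a strictly suboptimal action at $\kappa\gamma^{-n}$ or more states.*

Thus Theorem 2(ii) of Xie et al. (2023) does not hold as stated. Its induction treats $x\mapsto x+e_{\min}$ as a fixed translation, although the shortest queue can differ among the states being compared.

We now set up the estimates and couplings, and then prove the two theorems.

### 3.1 Notation and three estimates

Positive constants $C$ and $\kappa$ depend only on the fixed parameters and $\delta$, and may change from line to line. We take $N$ large and put

$$L=\log N,\qquad \omega=\sqrt{N/L}\,\log L,\qquad h=\sqrt NL^2,\qquad h_1=\sqrt NL^6 .$$

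A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The random variables below have second moments polynomial in $N$. We therefore discard such complements inside expectations and omit the resulting negligible terms.

We build the system from independent Poisson processes: fault-free arrivals, faulty arrivals with destination $i$ at rate $\alpha_i=a\lambda p_i$, and potential services $S_i$. Let $A$ count all arrivals. By Bernstein's inequality and a union bound, w.o.p. every increment of these processes over an interval $(s,t]\subset[0,N^2]$ lies within $L\sqrt{t-s}+L^2$ of its mean. We use this bound throughout.

For a regular state $x$, let $m$ be its shortest queue and $l$ its longest. Put $\eta=n\mu-\lambda$ and $r=\mu/\eta$, and define

$$T=T(x)=|x|/\eta,\qquad z=z(x)=r|x|-x_l,$$
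$$Z_t=|x|+A(t)-\sum_iS_i(t),\qquad M_t=r(Z_t-|x|)+S_l(t).$$

The process $M$ is a centered compound Poisson process. Its variance rate is

$$\sigma^2=r^2\big(\lambda+(n-1)\mu\big)+(1-r)^2\mu=\mu v .$$

Set

$$g(t)=\sigma\sqrt{tL},\qquad F(x)=g(T(x))-z(x).$$

Since $w=\mu T$ and $\log w=L+O(1)$, we have $f=F+o(\omega)$. It suffices to prove Theorem 1 with $F$ in place of $f$.

Let $u_t=\int_0^t(1-b_s)\,ds$ be the unprotected time, and let $\chi$ be the time of the first unprotected fault. Let $D_t$ count the unprotected faults with destination $l$. Then $D_t-\alpha_lu_t$ is a martingale, and w.o.p. it is $O(\sqrt NL)$ for $t=O(N)$.

Put $t_\delta=\delta N/(20(\lambda+n\mu))$. W.o.p. fewer than $\delta N/10$ events occur by time $t_\delta$. A system started at $x$ or at some $x+e_i$ then stays $\delta/2$-regular, with the same $m$ and $l$, and

$$z(X_t)=z(X_0)+M_t-D_t,\qquad t\le t_\delta.\tag{6}$$

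Every statement below is proved for all $\delta$, so we may apply it with $\delta/2$.

Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives

$$\mathbb P(M_t\le-y)\asymp\frac{\sqrt t}{y}\,e^{-y^2/(2\sigma^2t)}\qquad\text{for }\sqrt t\le y\le t^{3/5}.$$

Note that $g(t)^2/(2\sigma^2t)=L/2$. Hence, for $N/L\le t\le CN$,

$$\begin{aligned}\mathbb P\big(M_t\le-g(t)-\sqrt N\big)&\le N^{-1/2}e^{-\kappa\sqrt L},\\ \mathbb P\big(M_t\le-g(t)+\sqrt N\big)&\ge N^{-1/2}e^{\kappa\sqrt L}.\end{aligned}\tag{7}$$

Also, for $t\asymp N$ and each fixed $k\ge0$, with $\kappa$ and $C$ independent of $k$,

$$N^{-1/2}L^{\kappa k-1}\le\mathbb P\big(M_t\le-g(t)+k\omega\big)\le N^{-1/2}L^{Ck}.\tag{8}$$

The next three lemmas concern a regular state $x$ and are proved in the appendices.

**Lemma 1 (Gain from balancing).** *For $\omega\le d\le h$,*

$$G(x):=J_0(x)-J_0(x-e_l+e_m)\ge\kappa d\ \mathbb P(M_T\le-z-2d).$$

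**Lemma 2 (Values near the threshold).** *There are functions $Q$ and $H$ of the total population such that, whenever $|z|\le h_1$:*

*(i) $|\Gamma(x)-Q(|x|)|\le Ch_1$;*

*(ii) if $F(x)\le k\omega$ for a fixed $k\ge0$, then $|J(x)-H(|x|)|\le\sqrt NL^{C_k}$, where $C_k$ may also depend on $k$.*

**Lemma 3 (Early unprotected faults).** *Let $N/L^3\le s\le N$. Under the optimal policy from $x$:*

*(i) if $F(x)\le-3\sqrt N$ and $z\le3\sqrt NL^5$, then $\mathbb P(\chi>s)\le CN^{3/2}/(s|F(x)|)$;*

*(ii) if $z\ge\sqrt NL^5$, then $\mathbb P(\chi>s)\le CN/(sL^3)$.*

### 3.2 Two couplings

The first coupling converts estimates of values into estimates of their differences.

**Lemma 4 (Reflection).** *Let $x$ be regular, $i\ne j$ and $t_0=N/L^3$. Let $X$ follow the optimal policy from $x+e_i$. Let $K$ be the value at time $t_0$ of the walk $1-S_i+S_j$ stopped at zero, and put $X'=X_{t_0}-K(e_i-e_j)$. Then $\mathbb EK=1$, $\mathbb P(K>0)\le CL^{3/2}/\sqrt N$, and*

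$$J(x+e_i)-J(x+e_j)\ge e^{-\gamma t_0}\,\mathbb E\big[J(X_{t_0})-J(X')\big].\tag{9}$$

*W.o.p., for all $t\le t_0$, the state $y=X_t$ is $\delta/2$-regular and satisfies*

$$z(y)=z(x)-D_t+o(\omega),\qquad F(y)=F(x)+D_t+o(\omega).\tag{10}$$

*The same holds, with $t=t_0$, for every state $y$ on the segment from $X_{t_0}$ to $X'$.*

*Proof.* Start a second system at $x+e_j$, with the same arrivals and actions as $X$. Exchange its service clocks $S_i$ and $S_j$ until the two systems meet. Their difference is then the stopped walk times $e_i-e_j$, because w.o.p. neither system empties a queue or changes its shortest queue by time $t_0$. Their running costs agree, so dynamic programming gives (9).

The claims about $K$ are the martingale property and the reflection principle for a symmetric random walk. For (10), use (6). W.o.p. both $K$ and $\sup_{t\le t_0}|M_t|$ are $O(\sqrt{N/L})$, and $g(T(X_t))$ changes by $O(\sqrt NL^{-5/2})$. ∎

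The second coupling shows that a decision not to protect can be undone later.

**Lemma 5 (Postponement).** *Let $x$ be regular, and let $X$ follow the optimal policy from $x+e_m$. For every stopping time $\xi\le t_\delta$,*

$$\Delta(x)\le\theta\,\mathbb E\big[e^{-\gamma\chi};\chi\le\xi\big]+\mathbb E\big[e^{-\gamma\xi}\Delta(X_\xi-e_m);\chi>\xi\big].\tag{11}$$

*Proof.* Draw $I$ with law $p$, and use it as the destination of the first unprotected fault of $X$. Since $X$ does not use $I$ earlier, it has the correct law, and $I$ is independent of its history before $\chi$.

Start a second system at $x+e_I$, with the same arrival and service times, and let it protect until $\chi\wedge\xi$. Before $\chi$ its state is $X_t-e_m+e_I$. At time $\chi$ its arriving job joins $m$, while the job in $X$ joins $I$. The two systems therefore merge.

The holding costs agree until $\chi\wedge\xi$. Unprotected faults have intensity $a\lambda(1-b_t)$, so the extra protection cost of the second system is

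$$c\,\mathbb E\int_0^{\chi\wedge\xi}e^{-\gamma t}(1-b_t)\,dt=\theta\,\mathbb E\big[e^{-\gamma\chi};\chi\le\xi\big].$$

On $\{\chi>\xi\}$, continue optimally from time $\xi$ and average over $I$. ∎

### 3.3 When to protect

*Proof of Theorem 1(i).* Apply Lemma 4 with $j=m$ to each $i\ne m$, and write $J=J_0+\Gamma$. By (3), $J_0(X_{t_0})-J_0(X')\ge0$. For $i=l$, this difference is a sum of $K$ terms $G(y)$ along the segment.

Suppose that w.o.p. these terms are all at least $G_0$, and that $|\Gamma(X_{t_0})-\Gamma(X')|\le\Omega$ for every $i$. The two states coincide when $K=0$, and $p_l>0$. Hence

$$\Delta(x)\ge\kappa G_0-C\,\Omega\,L^{3/2}/\sqrt N.\tag{12}$$

*Case 1: $z(x)\le-h$.* By (10), all states on the segment have $z\le-h/2$. Lemma 1 with $d=h/8$ allows $G_0=\kappa h$, and (4) allows $\Omega=cN$. Thus

$$\Delta(x)\ge\kappa\sqrt NL^2-C\sqrt NL^{3/2}>\theta.$$

*Case 2: $z(x)>-h$ and $F(x)\ge k\omega$, where $k>3$.* By Case 1, $D$ can jump only while $z(X_t)>-h$. So by (10), all states on the segment have $|z|\le2h$ and $F\ge(k-1)\omega$.

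The endpoints of the segment have the same population, so Lemma 2(i) allows $\Omega=Ch_1$. Lemma 1 with $d=\omega$, together with (8), allows $G_0=L^{\kappa(k-3)-2}$. Now (12) gives

$$\Delta(x)\ge\kappa L^{\kappa(k-3)-2}-CL^{15/2}.$$

This exceeds $\theta$ when $k$ is a sufficiently large constant. ∎

### 3.4 When not to protect

*Proof of Theorem 1(ii).* We sharpen an upper bound on $\Delta$ in three steps.

*Step 1: if $x$ is regular, $F(x)\le0$ and $z(x)\le h_1/2$, then $\Delta(x)\le L^C$.*

Apply Lemma 4 with $i=m$ to each $j\ne m$. By part (i), $D$ can jump only while $F(X_t)<k\omega$, with $k$ as in Section 3.3. By (10), both $X_{t_0}$ and $X'$ have $F\le(k+1)\omega$ and $|z|\le h_1$. Lemma 2(ii) gives $|J(X_{t_0})-J(X')|\le\sqrt NL^C$. This difference vanishes unless $K>0$, so (9) proves the claim.

*Step 2: there is a constant $k_1$ such that $\Delta(x)\le\theta+1/L$ for every regular $x$ with $F(x)\le-k_1\sqrt N\log L$.*

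Let $X$ be as in Lemma 5. Suppose first that $z(x)\ge2\sqrt NL^5$. By (6), w.o.p. $z(X_t)\ge\sqrt NL^5$ before $\chi\wedge t_\delta$. Divide $[0,t_\delta]$ into $\lceil L^2\rceil$ equal intervals. By Lemma 3(ii), each passes without an unprotected fault with conditional probability at most $1/2$. Hence $\mathbb P(\chi>t_\delta)$ is negligible. The claim follows from (11) with $\xi=t_\delta$, because $\Delta\le N$ by (4).

Suppose next that $z(x)<2\sqrt NL^5$. Take $k_1\ge4$, and let $\xi$ be the minimum of $t_\delta$ and the first time that $M_t\le-\sqrt N\log L$. The maximal form of Bernstein's inequality gives

$$\mathbb P(\xi<t_\delta)\le e^{-\kappa(\log L)^2}.$$

W.o.p. $T(X_t)\le T(x)+C\sqrt NL$ for $t\le t_\delta$. Thus (6) gives

$$F(X_t)\le F(x)-M_t+o(\sqrt N)\qquad\text{for }t<\chi,\ t\le t_\delta.\tag{13}$$

Consequently, for $t<\chi$ with $t\le\xi$, we have $F(X_t)\le-\tfrac12k_1\sqrt N\log L$ and $z(X_t)\le3\sqrt NL^5$.

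Divide $[0,t_\delta]$ into $j=\lceil k_2\log L\rceil$ equal intervals. By Lemma 3(i), an interval that starts before $\chi\wedge\xi$ contains no unprotected fault with conditional probability at most $Cj/(k_1\log L)$. For any $k_2$, this is at most $1/2$ once $k_1$ is large. Then (11) and Step 1 give

$$\Delta(x)\le\theta+L^C\big(2^{-j}+e^{-\kappa(\log L)^2}\big).$$

The exponent $C$ does not depend on $k_1$ or $k_2$. Choosing first $k_2$ and then $k_1$ proves the claim.

*Step 3: if $F(x)\le-2k_1\sqrt N\log L$, then $\Delta(x)<\theta$.*

Here $k_1$ is the constant of Step 2 for $\delta/2$. Let $\xi$ be the minimum of $t_\delta$ and the first time that $|M_t|\ge\sqrt N$, and put $\xi'=\xi\wedge\chi$. On $\{\chi>\xi\}$, Step 2 applies to $X_\xi-e_m$ by (13). Hence (11) gives

$$\Delta(x)\le\theta\,\mathbb Ee^{-\gamma\xi'}+\mathbb P(\chi>\xi)/L.$$

By optional stopping, $\mathbb EM_{\xi'}^2=\sigma^2\mathbb E\xi'$. Therefore

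$$\mathbb P(\chi>\xi)\le\frac{\mathbb EM_{\xi'}^2}{N}+\frac{\mathbb E\xi'}{t_\delta}\le\frac{C\,\mathbb E\xi'}N.$$

Since $\xi'\le t_\delta$, we also have $\mathbb Ee^{-\gamma\xi'}\le1-\kappa\,\mathbb E\xi'/N$. It follows that

$$\Delta(x)\le\theta-(\kappa\theta-C/L)\,\mathbb E\xi'/N.$$

Finally, $\xi'$ is at least the minimum of $t_\delta$ and the first event time, so $\mathbb E\xi'\ge\kappa$. The gain is thus at least of order $1/N$, which dominates the omitted negligible terms. ∎

### 3.5 Failure of monotonicity

*Proof of Theorem 2.* Since $0<\rho<1-1/n$, some $s\in(0,1)$ satisfies $1+(n-1)s=n(1-\rho)$. Choose $\varepsilon>0$ with $2\varepsilon<s<1-4\varepsilon$, and set

$$y=(s-2\varepsilon,s,\dots,s,1),\qquad y'=y+4\varepsilon e_2.$$

Because $n\ge3$, both vectors have unique minimum in coordinate $1$ and unique maximum $1$ in coordinate $n$. Moreover, $|y|<n(1-\rho)<|y'|$.

Let $x/N$ lie in a small fixed ball around $y$, and put $x'=x+\lfloor4\varepsilon N\rfloor e_2$. Both states are $\delta$-regular for a fixed $\delta$, with $f(x)\ge\kappa N$ and $f(x')\le-\kappa N$. By Theorem 1, optimality requires protection at $x$ and no protection at $x'$. A policy that is nondecreasing in $x_2$ violates one of these requirements. There are at least $\kappa N^n$ disjoint pairs $(x,x')$. ∎

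## 4 Concluding Remarks

For small discount rates and faults with full support, the optimal action at a regular state is determined, outside a narrow band, by its longest queue and its total population. The fault parameters and the protection cost enter only through the width of the band and through how small $\gamma$ must be.

The results do not cover states with a short queue, near-ties for the shortest or longest queue, or distributions with some $p_i=0$. We also do not decide whether exact coordinatewise monotonicity holds when $n=2$ or when $\rho\ge1-1/n$. A corresponding formula for the attacker–defender game would be of interest.

## A Appendices

We write $\mathbb E^*$ for expectation under the optimal policy and $\mathbb E^0$ for expectation under permanent protection.

### A.1 Preliminary bounds

Apply dynamic programming to $J$ and to $J_0$, and subtract. For every stopping time $\xi$, this gives

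$$\mathbb E_y^*\Big[c\int_0^\xi e^{-\gamma t}b_t\,dt+e^{-\gamma\xi}\Gamma(X_\xi)\Big]\le\Gamma(y)\le\mathbb E_y^0\Big[c\int_0^\xi e^{-\gamma t}dt+e^{-\gamma\xi}\Gamma(X_\xi)\Big].\tag{14}$$

**Lemma 6.** *For every state $y$:*

*(i) $\gamma V(0)\le C$ and $V(y)-V(0)\le C|y|^2$ for $V\in\{J,J_0\}$;*

*(ii) $J(y)-J(0)\ge\kappa|y|^2-C$ if $|y|=O(N)$;*

*(iii) $|\Gamma(y)-\Gamma(0)|\le C|y|$.*

*Proof.* (i) We use the quadratic Lyapunov function of Xie et al. (2023). Under permanent protection, the drift of $\frac12\sum_ix_i^2$ is at most $-\eta|x|/n+(\lambda+n\mu)/2$. This gives $\gamma V(0)\le C$. For a large constant $k_0$, it also bounds by $C|y|^2$ the expected undiscounted cost of reaching the set $\{|x|\le k_0\}$.

From this set, under any policy, the system empties within one time unit with probability at least $\kappa$. In any case it holds at most $k_0+A(1)$ jobs at the end of that time unit. Repeating the attempt shows that the further expected cost of reaching $0$ is at most $C$. This proves (i).

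(ii) For $t\le\xi:=|y|/(2n\mu)$ we have $\mathbb E|X_t|\ge|y|/2$. Since $V\ge V(0)$,

$$V(y)-V(0)\ge\big(|y|/2-\gamma V(0)\big)\,\mathbb E\int_0^\xi e^{-\gamma t}dt,\tag{15}$$

which proves (ii).

(iii) Inequality (15) also holds when $\xi$ is the first time that $|X_t|\le|y|/2$ under the policy attaining $V$. By (i), the expected discounted time needed to halve a population $|y|>k_0$ is therefore at most $C|y|$. Sum over successive halvings and use the repeated attempts from (i). Under both policies, the expected discounted time to reach $0$ is at most $C|y|$. Now apply (14) at the hitting time of $0$, and use $0\le\gamma\Gamma(0)\le c$. ∎

Let $\tau$ be the first time that $Z_t=0$. Let $\zeta\le\tau$ be the first time that some queue is empty, and put $W=|X_\tau|$. The difference $|X_t|-Z_t$ counts unused services. It is nondecreasing, vanishes on $[0,\zeta]$, and equals $W$ at $\tau$. We have $\mathbb E\tau=T$, and for regular $x$, w.o.p. $|\tau-T|\le C\sqrt NL$.

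Define

$$H(|x|)=\mathbb E\Big[\int_0^\tau e^{-\gamma t}(Z_t+c)\,dt+e^{-\gamma\tau}J(0)\Big],\qquad R(x)=J(x)-H(|x|).$$

Since $H(|y|)\ge J(0)-\gamma J(0)|y|/\eta$, Lemma 6(i) gives $R(y)\le C|y|^2$ for all $y$. Dynamic programming at $\zeta$ then shows that, under any policy,

$$R(x)\le C\,\mathbb E|X_\zeta|^2-c\,\mathbb E\int_0^\zeta e^{-\gamma t}du_t.\tag{16}$$

For regular $x$, dynamic programming at $\tau$ and Lemma 6(ii) give

$$R(x)\ge\kappa\,\mathbb E^*W^2-C-c\,\mathbb E^*\int_0^\tau e^{-\gamma t}du_t.\tag{17}$$

### A.2 Two sample-path estimates

Let the system start at a regular state $x$. Call $Y_i(t)=X_i(t)-X_{\min}(t)$ the *gap* of queue $i$.

**Lemma 7.** *W.o.p., for all $i$ and all $s\le t\le\zeta$ such that protection is active throughout $(s,t]$,*

$$Y_i(t)\le\Big(Y_i(s)-\frac{\lambda(t-s)}{2n}\Big)^++CL^2.$$

*Proof.* Let $j$ receive the most arrivals in $(s,t]$, the last of them at time $s'$. Let $k$ be a shortest queue at time $t$. If there are no arrivals, take $j=k$ and $s'=s$. Since $X_k(s')\ge X_j(s')-1$,

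$$X_{\min}(t)\ge X_{\min}(s)+A(s,t]/n-1-S_j(s,s']-S_k(s',t].$$

If queue $i$ has no arrival in $(s,t]$, then $X_i(t)=X_i(s)-S_i(s,t]$. Hence

$$Y_i(t)\le Y_i(s)-\lambda(t-s)/n+C\big(L\sqrt{t-s}+L^2\big),$$

which implies the claim. Otherwise apply this bound from the last arrival to queue $i$, at which time its gap is at most $1$. ∎

**Lemma 8.** *Fix any policy. Let $y(t)$ be an adapted Lipschitz path with $y(0)\le x$ and*

$$\dot y=\beta_t\alpha+\nu_tq_t,\qquad0\le\beta_t\le\dot u_t,\qquad0\le\nu_t\le\lambda,$$

*where $\alpha=(\alpha_i)$ and $q_t$ is a probability vector supported on $\arg\min_iy_i(t)$. Then w.o.p., for all $i$ and all $t\le T$,*

$$X_i(t)\ge y_i(t)-\mu t-C\sqrt NL-\int_0^t(\nu_s-\lambda+a\lambda\dot u_s)^+ds.$$

*Proof.* Put $d(t)=y(t)-\mu t\mathbf 1-X_t$ and $\psi(d)=(N+\|d^+\|_2^2)^{1/2}$. The gradient $d^+/\psi$ is nonnegative, has norm at most $1$, and is $N^{-1/2}$-Lipschitz.

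The arrival rates of $X$ form the vector $\dot u_t\alpha+(\lambda-a\lambda\dot u_t)q'_t$, where $q'_t$ is a probability vector supported on the shortest queues. If $i$ minimizes $y(t)$ and $j$ minimizes $X_t$, then $d_i\le d_j$. Thus $\langle\nabla\psi,q_t\rangle\le\langle\nabla\psi,q'_t\rangle\le1$.

Each departure rate is at most $\mu$. The drift of $\psi(d(t))$ is therefore at most

$$(\nu_t-\lambda+a\lambda\dot u_t)^++C/\sqrt N.$$

Its martingale part has jumps of size at most $1$ at a bounded rate, so w.o.p. it is at most $\sqrt NL$ on $[0,T]$. Finally, $\psi(d(0))=\sqrt N$ and $d_i\le\psi(d)$. ∎

### A.3 Proof of Lemma 1

For $j\ne l$, put $G_j(y)=J_0(y)-J_0(y-e_l+e_j)$. By (3), $G_j(y)\ge0$ when $y_l>y_j$, and $G(x)\ge G_j(x)$.

Run shortest-queue routing from $x$, and let a system started at $x-e_l+e_j$ copy its assignments. Stop at $\xi_j$, the minimum of $\zeta$ and the first time that $X_l-X_j\le1$. The two populations agree until then, so

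$$G_j(x)\ge\mathbb E^0\big[e^{-\gamma\xi_j}G_j(X_{\xi_j})\big],\qquad G_j(X_{\xi_j})\ge0.\tag{18}$$

We next show that

$$G_j(y)\ge\kappa\min(y_l,N)\qquad\text{if }y_j=0,\ y_l\ge2.\tag{19}$$

Copy the assignments for one more event. With probability $\mu/(\lambda+n\mu)$ this event is a service at $j$, after which the two states are $y$ and $y-e_l$. Every other event leaves a nonnegative difference of values. By copying again, the system at $y-e_l$ keeps one job fewer at least until the $y_l$-th service at $l$. Hence

$$J_0(y)-J_0(y-e_l)\ge N\Big(1-\Big(\frac{\mu}{\mu+\gamma}\Big)^{y_l}\Big),$$

and (19) follows.

Now consider the event $\{M_T\le-z-2d\}$. W.o.p. $|M_\tau-M_T|\le\omega\le d$, so on this event

$$X_l(\zeta)\ge x_l-S_l(\tau)=-z-M_\tau\ge d.$$

Let $j\ne l$ be the queue that is empty at $\zeta$. We claim that $\xi_j=\zeta$. Otherwise $X_l-X_j$ has fallen from at least $\delta N$ to $1$ before $\zeta$. The service counts differ by only $O(\sqrt NL)$, so queue $j$ has received an arrival. By Lemma 7, $Y_j(\xi_j)\le CL^2$, and hence $Y_l(\xi_j)\le CL^2$. A second application gives $X_l(\zeta)\le CL^2<d$, a contradiction.

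Sum (18) over $j\ne l$, and use (19) together with $\zeta\le CN$. ∎

### A.4 Proof of Lemma 2

Assume $|z|\le h_1$. Then $r<1$, because $r|x|=x_l+z$ and $|x|\ge x_l+\delta N$. Put $t_*=T-N/L$ and

$$z_t=z+M_t-D_t=rZ_t-\big(x_l+D_t-S_l(t)\big).$$

Since $X_l(t)\ge x_l+D_t-S_l(t)$,

$$W\ge-z_\tau,\qquad\text{that is,}\qquad D_\tau\le z+M_\tau+W.\tag{20}$$

Also $\mathbb EM_\tau=0$ and $\alpha_l\mathbb Eu_\tau=\mathbb ED_\tau$. So (17) yields

$$R(x)\ge\kappa\,\mathbb E^*W^2-Ch_1,\tag{21}$$

where the term linear in $W$ has been absorbed into the quadratic one.

**Lemma 9.** *Suppose that a policy protects after $t_*$ and that w.o.p. $u_{t_*}\le h_1$. Then w.o.p.*

$$|\zeta-T|\le Ch_1,\qquad|X_\zeta|\le C\big((\omega-z_T)^++L^2\big).$$

*Proof.* Define $\Lambda(t)\ge x_{\min}$ by $\sum_i(\Lambda(t)-x_i)^+=\lambda t$. This function is concave, with slope in $[\lambda/n,\lambda]$. We have $\Lambda(T)=\mu T+O(h_1)$, because

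$$\sum_i(\mu T-x_i)^+=\lambda T+\sum_i(x_i-\mu T)^+.$$

Concavity and $\Lambda(0)\ge\delta N$ give $\Lambda(t)-\mu t\ge\kappa(T-t)-Ch_1$ on $[0,T]$.

Apply Lemma 8 to $y_i(t)=\max(x_i,\Lambda(t))$, with $\beta=0$ and $\nu=\lambda$. It gives $X_i(t)\ge y_i(t)-\mu t-Ch_1$. Hence $\zeta\ge T-Ch_1$, while $\zeta\le\tau\le T+h_1$. Before $\zeta$, the totals of $X_t$ and $y(t)-\mu t\mathbf 1$ differ by $O(h)$. Therefore

$$X_i(t)=y_i(t)-\mu t+O(h_1),\qquad t\le t_*.$$

For $t\le t_*$ we have $x_l-\Lambda(t)\ge\kappa N/L$, so queue $l$ is never shortest during this period. Also $\Lambda(t_*)\ge x_l-CN/L>x_i$ for $i\ne l$, so these queues have gaps $O(h_1)$ at time $t_*$. Since $\zeta-t_*\ge N/(2L)$, Lemma 7 gives $X_i(\zeta)\le CL^2$ for all $i\ne l$.

If queue $l$ receives an arrival in $(t_*,\zeta]$, Lemma 7 also gives $X_l(\zeta)\le CL^2$. Otherwise $X_l(\zeta)=r|X_\zeta|-z_\zeta$, and so $(1-r)|X_\zeta|\le-z_\zeta+CL^2$. Finally, $|z_\zeta-z_T|=|M_\zeta-M_T|\le\omega$. ∎

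*Proof of Lemma 2(i).* Under permanent protection, Lemma 9 gives $|X_\zeta|\le Ch_1$ w.o.p. Hence $\mathbb E^0|X_T|\le Ch_1$, and $R(x)\le Ch_1^2$ by (16). Now (21) gives $\mathbb E^*W\le Ch_1$, and thus $\mathbb E^*|X_T|\le Ch_1$. It follows that

$$\alpha_l\mathbb E^*u_T=\mathbb E^*D_T\le\mathbb E^*X_l(T)+z\le Ch_1.$$

Use (14) with $\xi=T$, together with Lemma 6(iii). This proves the claim with

$$Q(|x|)=c\int_0^Te^{-\gamma t}dt+e^{-\gamma T}\Gamma(0).\qquad∎$$

*Proof of Lemma 2(ii).* Under permanent protection, $z_T\ge g(T)-k\omega+M_T$. By (16), Lemma 9 and (8),

$$R(x)\le CNL^2\,\mathbb P\big(M_T\le-g(T)+(k+1)\omega\big)+CL^4\le\sqrt NL^{C_k}.$$

Combining this with (21) and enlarging $C_k$, we obtain

$$|R(x)|+\mathbb E^*W^2\le\sqrt NL^{C_k}.\tag{22}$$

∎

### A.5 Proof of Lemma 3(i)

Put $\bar D(t)=z-g((T-t)^+)$, so that $\bar D(t)\ge|F(x)|$. We show that the optimal policy keeps $D_t$ within $O(\sqrt N)$ of $\bar D(t)$ on average. Compensation and integration by parts give, for $\xi\in\{\zeta,\tau\}$,

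$$c\,\mathbb E\int_0^\xi e^{-\gamma t}du_t=\frac c{\alpha_l}\int_0^\infty\gamma e^{-\gamma t}\,\mathbb ED_{t\wedge\xi}\,dt.\tag{23}$$

*A comparison policy.* Switch protection off exactly when $t\le t_*$ and $z_{t-}>g(T-t)+3\sqrt N$. Then

$$D_{t_*}\le z+\sup_{t\le T}|M_t|+1.$$

So w.o.p. $u_{t_*}\le h_1$, and Lemma 9 applies.

Over an unprotected interval $(t',t]$, the process $z_t-g(T-t)$ has increment at most $-\alpha_l(t-t')/2+CL^2$. Indeed, $D$ then counts all faults with destination $l$, while $g(T-t)$ has slope $O(L/\sqrt N)$. Apply this from the start of the current unprotected interval, and recall that $z\le3\sqrt NL^5$. We find

$$z_t\le g(T-t)+4\sqrt N\qquad\text{for }h_1\le t\le t_*.$$

Thus $\mathbb ED_t\ge\bar D(t)-C\sqrt N$ on this range. The bound extends to $t>t_*$, since $g(N/L)=\sigma\sqrt N$. The range $t<h_1$ contributes only $O(L^{11})$ to $\int\gamma e^{-\gamma t}\bar D(t)\,dt$.

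Let $t'$ be the last jump time of $D$, or $0$ if there is none. Since $F(x)\le-3\sqrt N$, in either case

$$z_T\ge g(T-t')+3\sqrt N-1+M_T-M_{t'}.$$

Round $t'$ down to a multiple $t''$ of $N/L^4$. W.o.p. this changes the right side by $o(\sqrt N)$, so

$$z_T-\omega\ge g(T-t'')+\sqrt N+M_T-M_{t''}.$$

There are $O(L^4)$ possible values of $t''$. By (7), $\mathbb P(z_T<\omega)\le CL^4N^{-1/2}e^{-\kappa\sqrt L}$. W.o.p. we also have $(\omega-z_T)^+\le C\sqrt NL$. Lemma 9 therefore gives $\mathbb E|X_\zeta|^2\le\sqrt N$. Since $\zeta>t_*$ w.o.p., (16) and (23) yield

$$R(x)\le-\frac c{\alpha_l}\int_0^\infty\gamma e^{-\gamma t}\bar D(t)\,dt+C\sqrt N.\tag{24}$$

*The optimal policy.* We claim that

$$\mathbb E^*\big(D_{t\wedge\tau}-\bar D(t)\big)^+\le C\sqrt N\qquad\text{for all }t.\tag{25}$$

For $t>t_*$, (20) bounds the difference by $M_\tau+W+\sigma\sqrt N$. The claim then follows from (22) and $\mathbb EM_\tau^2=\sigma^2T$.

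For $t\le t_*$, let $\mathcal E=\{z_t\le g(T-t)-3\sqrt N\}$. The event $\{M_T-M_t\le-g(T-t)+\sqrt N\}$ is independent of $\mathcal E$. If both occur, then w.o.p. $z_\tau\le-\sqrt N$, so $W\ge\sqrt N$ by (20). By (7), (22) and Markov's inequality,

$$\mathbb P(\mathcal E)\,N^{-1/2}e^{\kappa\sqrt L}\le N^{-1/2}L^C.$$

By (20) and (22), $\mathbb E^*D_\tau^2\le NL^C$. The Cauchy–Schwarz inequality now shows that $\mathcal E$ contributes $o(\sqrt N)$ to (25). Outside $\mathcal E$ we have $D_t-\bar D(t)\le M_t+3\sqrt N$. This proves (25).

Combining (17), (23), (24) and (25), we get

$$\int_0^\infty\gamma e^{-\gamma t}\,\mathbb E^*\big(\bar D(t)-D_{t\wedge\tau}\big)^+dt\le C\sqrt N.$$

On $\{\chi>s\}$, $D$ vanishes on $[0,s]$. The left side is therefore at least $\kappa(s/N)\,|F(x)|\,\mathbb P(\chi>s)$. ∎

### A.6 Proof of Lemma 3(ii)

We construct a fluid schedule $\bar u$ that delays protection as long as possible, and compare the optimal policy with it. Put $x'=x-h\mathbf 1$ and $T'=|x'|/\eta$. Since $z\ge\sqrt NL^5$, we have $\mu T'-x'_{\max}\ge z/2$.

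*The schedule.* Let $\varphi$ solve

$$\dot\varphi=\alpha+(1-a)\lambda q,\qquad\varphi(0)=x',$$

where $q$ is a probability vector supported on $\arg\min_i\varphi_i$. A solution exists because the set-valued right side is bounded and upper semicontinuous, with nonempty compact convex values (Aubin and Cellina, 1984, Chapter 2).

Let $t_1$ be the first time that $\min_i\varphi_i(t)=\mu t$ or $\max_i\varphi_i(t)=\mu T'$. Then $t_1\ge\kappa z$. Also $t_1\le T'$, because $|\varphi(T')|=n\mu T'$. For $u>t_1$, redefine $\varphi(u)=\varphi(t_1)+(u-t_1)\alpha$.

For $u\ge t_1$ and $t\in[t_1,T']$, set

$$\Psi(u,t)=\sum_i\big(\varphi_i(u)-\mu t\big)^+-\eta(T'-t).$$

This function is convex and piecewise linear, and $\Psi(t_1,t_1)=\Psi(t_1,T')=0$. Hence

$$u^*(t)=\max\{u\ge t_1:\Psi(u,t)\le0\}$$

is well defined, continuous and concave, with $u^*(t_1)=t_1$. Moreover,

$$\Psi(u^*(t),t)=0,\qquad\Psi(u,t)\ge\big(\min_i\alpha_i\big)\big(u-u^*(t)\big)\quad\text{for }u\ge u^*(t).\tag{26}$$

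Let $U=u^*(T')$, so that $\max_i\varphi_i(U)=\mu T'$. Define $\bar u(t)=t$ on $[0,t_1]$, $\bar u=\min(u^*,U)$ on $[t_1,T']$, and $\bar u=U$ afterwards. On $[t_1,T']$ this function is concave and attains its maximum at $T'$, so it is nondecreasing.

Its slope is at most $1$. This is clear if $\max_i\varphi_i(t_1)=\mu T'$, because then $U=t_1$. Otherwise $\mathcal S=\{i:\varphi_i(t_1)=\mu t_1\}$ is a nonempty proper subset of the servers. Put $\alpha'=\sum_{i\notin\mathcal S}\alpha_i$. Just before $t_1$, all minimizers of $\varphi$ lie in $\mathcal S$. So $\sum_{i\in\mathcal S}(\varphi_i(t)-\mu t)$ decreases to zero with slope $\lambda-\alpha'-|\mathcal S|\mu$, and hence $\lambda-|\mathcal S|\mu\le\alpha'$. Keeping only the terms $i\notin\mathcal S$ in $\Psi$ gives

$$\Psi(u,t)\ge\alpha'(u-t_1)-(\lambda-|\mathcal S|\mu)(t-t_1)\ge\alpha'(u-t).$$

Thus $u^*(t)\le t$, and concavity gives the bound on the slope.

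*A fluid path for this schedule.* Let $t_2$ be the first time that $\bar u=U$. Define $y$ in three phases.

- On $[0,t_1]$, take $y=\varphi$.
- On $[t_1,t_2]$, take $y_i(t)=\max(\varphi_i(\bar u(t)),\mu t)$. By (26), $|y(t)|=|x'|+\lambda t$. The function $\mu t-\varphi_i(\bar u(t))$ is convex and nonpositive at $t_1$. Its positive part is therefore nondecreasing, and it grows only when $y_i=\mu t=\min_jy_j$.
- On $[t_2,T']$, add mass at rate $\lambda$ to the smallest coordinates, as in Lemma 9. All coordinates start in $[\mu t_2,\mu T']$, so $y(T')=\mu T'\mathbf 1$. The minimum is concave in $t$, so it stays at least $\mu t$.

Thus $y_i(t)\ge\mu t$ on $[0,T']$. The path $y$ has the form required in Lemma 8, with $\beta=\dot{\bar u}$ and $\nu=\lambda-a\lambda\dot{\bar u}$.

*A comparison policy.* Use $b_t=1-\dot{\bar u}(t)$. Lemma 8, applied to $y+h\mathbf 1$, shows that every queue is at least $h-C\sqrt NL$ on $[0,T']$. Hence $|X_{T'}|=Z_{T'}=nh+O(\sqrt NL)$. All gaps at time $T'$ are therefore $O(\sqrt NL)$, and $\zeta-T'\ge\kappa h$. Lemma 7 gives $|X_\zeta|\le CL^2$. By (16),

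$$R(x)\le-c\int_0^\infty\gamma e^{-\gamma t}\bar u(t)\,dt+CL^4.\tag{27}$$

*The optimal policy.* Apply Lemma 8 to the path $\varphi(u_t)$. Here $\beta=\dot u$ and $\nu\le(1-a)\lambda$, so the integral in that lemma vanishes. W.o.p. $T'<\tau\le T'+Ch$, and for $t\le T'$,

$$\sum_i\big(\varphi_i(u_t)-\mu t\big)^+\le|X_t|+Ch\le Z_t+W+Ch\le\eta(T'-t)+W+Ch.$$

By (26), $u_t\le u^*(t)+C(W+h)$ on $[t_1,T']$. Since $u$ is nondecreasing with slope at most $1$, it follows that

$$u_{t\wedge\tau}\le\bar u(t)+C(W+h)\qquad\text{for all }t.$$

Insert this bound into (17) and compare with (27). We obtain

$$c\int_0^\infty\gamma e^{-\gamma t}\,\mathbb E^*\big(\bar u(t)-u_{t\wedge\tau}\big)^+dt\le Ch+\mathbb E^*\big[CW-\kappa W^2\big]\le Ch.$$

On $\{\chi>s\}$ we have $D_s=0$, so w.o.p. $u_s\le h$. On the other hand, $\bar u(t)\ge\min(t,t_1)\ge\kappa\sqrt NL^5$ for $t\ge s/2$. The left side is therefore at least $\kappa(s/N)\sqrt NL^5\,\mathbb P(\chi>s)$. Since $h=\sqrt NL^2$, the claim follows. ∎
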